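\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\poly}{\mathrm{poly}}

\title{Provable Hierarchical Learning from Imperfect Labels:\\ A Dichotomy between Erasures and Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold network of any depth is easy to learn if each example comes with the value of every neuron. We ask when this remains true if each of these labels passes independently through a fixed channel, and we give a complete answer for statistical query algorithms. Polynomial-time learning is possible if and only if, for each of the two label values, some channel output identifies that value with certainty. Thus erasing $99\%$ of the labels leaves every threshold network learnable, while flipping $1\%$ of them, or omitting $1\%$ of the positive ones, makes the problem superpolynomially hard. The algorithm works for any modules that are learnable from statistical queries, with unknown wiring and unrestricted depth and fan-in. The lower bound is unconditional and holds even if the wiring between neurons is known. The same dichotomy governs learning a single autoregressive neuron from its chain of thought.
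\end{abstract}

\section{Introduction}

How good must a teacher be for a deep concept to become learnable? Suppose that the concept sits at the top of a hierarchy of tasks, each a simple function of the input and of lower tasks. A teacher who labels every task on every example, without error, reduces the problem to learning one simple function at a time. Real teachers skip steps and make mistakes. The learner must then rely on its own estimates of the lower tasks, and their errors can compound from level to level.

Rivest and Sloan \cite{RS94} controlled this compounding when each gate has only polynomially many candidates. Deng, Fryer, Juba, Panigrahy and Wang \cite{DFJPW21} proposed a lifelong learner for general, robustly trainable modules, using one task label per example. For $N$ tasks with $d$ parents each, it trains about $N^d$ candidates per task, and its error bound grows exponentially with the depth. Polynomial bounds at every depth are known for threshold modules when all intermediate labels are supplied exactly, both for chains of thought \cite{Malach24,Joshi25,MJV26} and for label hierarchies \cite{Daniely26}. Daniely \cite{Daniely26} singles out this strong supervision as a limitation, and asks about examples that carry only one of their positive labels.

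We study the case where each label is degraded independently by a channel. Say that an output of the channel \emph{certifies} $b\in\{0,1\}$ if it can occur when the label is $b$ and cannot occur when the label is $1-b$.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix a channel with finitely many outputs. Threshold hierarchies of unrestricted depth, with labels observed through this channel, are learnable in polynomial time from statistical queries if and only if some output certifies $0$ and some output certifies $1$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} state the two directions precisely. Here are three cases.

\begin{center}
\begin{tabular}{lcc}
\hline
What happens to each label & Values certified & Complexity\\
\hline
Replaced by ``?'' with probability $0.99$ & both & polynomial\\
Flipped with probability $0.01$ & neither & superpolynomial\\
If positive, reported as negative with probability $0.01$ & only $1$ & superpolynomial\\
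\hline
\end{tabular}
\end{center}

The two hard channels carry far more information than the easy one. Moreover, a single threshold function is efficiently learnable through all three. The separation is caused by composition.

To our knowledge, neither direction was known. The closest lower bounds are those of Joshi, Magen, Srebro, Tsilivis and Vardi \cite{Joshi26}, who prove cryptographic hardness when correct traces come from several different generators. We have one generator and independent random noise. Altabaa, Montasser and Lafferty \cite{AML25} study the statistical cost of noisy traces. Decatur and Gennaro \cite{DG95} handle noisy and missing attributes for learners whose queries each read few attributes, whereas a module here may depend on all lower tasks.

\subsection{Overview of the two arguments}

The learner freezes one module at a time. It trains the next module on the inputs where \emph{all} frozen modules are correct, so errors add instead of multiplying. With most labels missing, it cannot tell whether a given input is of this kind. It can nevertheless estimate averages over such inputs, using the population recovery estimator of \cite{DRWY12,MS13}.

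The lower bound is the main technical contribution. One would like to hide the computation as a private circuit does \cite{ISW03}, but private circuits need secret random bits. Here every neuron is a deterministic function of a public input, and the lowest level is learnable to any inverse-polynomial error. All hardness must grow out of that remaining error.

In our network, an input sets off a cascade of at most a constant number of neurons. The first few are triggered by the input. Later ones can be triggered by earlier ones. A neuron triggered by the input is correlated with the input bits it reads, which would reveal its weights. We cancel this correlation using the examples on which the same neuron is triggered by other neurons. Lemma~\ref{lem:schedule} makes the cancellation hold even jointly with any $s$ labels, for an arbitrarily large constant $s$.

We then spread the cascade over many possible positions, using the symmetric-polynomial form of Blom's key distribution scheme \cite{Blom84,Blundo92}. Noise then suppresses all statistics of more than $s$ labels. A certificate defeats this last step, because it points directly at a firing neuron.

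\section{Hierarchies and statistical queries review}

Let $\cM_d$ be a class of Boolean functions on $\{0,1\}^d$, called \emph{modules}, and let $\cM=(\cM_d)_{d\ge1}$.

\begin{definition}[Hierarchy]
An $\cM$-hierarchy consists of tasks $f=(f_1,\dots,f_N):\{0,1\}^n\to\{0,1\}^N$ and a directed acyclic graph on $[N]$. Each task satisfies $f_t(x)=g_t(x,f(x))$, where $g_t\in\cM_{n+N}$ depends only on $x$ and on the parents of $t$. The \emph{size} is $S=n+N$, and the \emph{depth} is the number of tasks on a longest path. In a \emph{threshold hierarchy}, the modules are linear threshold functions.
\end{definition}

\begin{definition}[Supervision through a channel]
A channel $\Gamma$ is a pair of distributions $\Gamma_0,\Gamma_1$ on a finite alphabet, known to the learner. An example is a pair $(x,o)$. The input $x$ is drawn from an arbitrary unknown distribution $D$. Given $x$, the symbols $o_t\sim\Gamma_{f_t(x)}$, $t\in[N]$, are independent.
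\end{definition}

For algorithmic statements we take the channel probabilities to be rational. A \emph{statistical query} (SQ) \cite{Kearns98} is a function $\phi(x,o)\in[-1,1]$, possibly randomized, together with a tolerance $\tau$. The oracle returns $\E\phi$ to within $\tau$. An efficient SQ algorithm runs in polynomial time and uses efficiently computable queries of inverse-polynomial tolerance. By Hoeffding's inequality it can be run on polynomially many examples. The model includes gradient methods whose bounded population gradients are known only to inverse-polynomial precision.

We call $\cM$ \emph{SQ-learnable} if an efficient SQ algorithm learns each single function in $\cM_d$ from exact labels, to error $\epsilon$ and under every distribution, in time $\poly(d,1/\epsilon)$. The upper bound uses two known results.

\begin{fact}[\cite{BFKV98,DV08}]\label{fact:ltf}
Linear threshold functions on $\{0,1\}^d$ are SQ-learnable.
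\end{fact}

\begin{fact}[{\cite[Theorem 2.2]{MS13}}]\label{fact:ms}
For every $N\ge1$, $\mu\in(0,1]$ and $\eta\in(0,1/2)$, there is a function $v:\{0,\dots,N\}\to\mathbb{R}$ with $\|v\|_\infty\le(1/\eta)^{O(\mu^{-1}\log(2/\mu))}$ such that
\[
\bigl|\E_{Z\sim\mathrm{Bin}(w,\mu)}v(Z)-\one[w=0]\bigr|\le\eta\qquad\text{for } w=0,\dots,N.
\]
Such a function can be found by linear programming.
\end{fact}

Information is never the obstacle when $\Gamma_0\ne\Gamma_1$. Some bounded function of $o_t$ is then an unbiased estimate of $f_t(x)$. There are only $2^{\poly(S)}$ threshold hierarchies, so exhaustive search learns from polynomially many examples.

\section{Erased labels and a modular learner}\label{sec:upper}

Let $\mu_b$ be the probability that $\Gamma_b$ outputs a certificate for $b$, and suppose that $\mu=\min(\mu_0,\mu_1)>0$. On seeing a certificate for $b$, record $b$ with probability $\mu/\mu_b$. In all other cases record ``?''. Each label is now revealed independently with probability $\mu$, whatever its value. We assume that $o$ has this form.

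The learner keeps a set $\Phi$ of frozen tasks, initially empty, with predictors $h_\Phi=(h_u)_{u\in\Phi}$. Let
\[
G=\{x: h_u(x)=f_u(x)\text{ for all }u\in\Phi\}.
\]
Let $Z(x,o)$ count the tasks $u\in\Phi$ whose label is revealed and differs from $h_u(x)$. For $t\notin\Phi$ and a bounded function $\psi$, the learner estimates $\E[\one_G(x)\psi(x,f_t(x))]$ by the mean of
\begin{equation}\label{eq:est}
\mu^{-1}\,\one[o_t\ne{?}]\;v(Z(x,o))\;\psi(x,o_t).
\end{equation}
Dividing by the estimate for $\psi=1$ answers a query about the conditional distribution $D|G$. The learner repeats the following steps $N$ times.

\begin{enumerate}
\item For each $t\notin\Phi$, run the module learner under $D|G$, with features $(x,h_\Phi(x))$ and target $f_t(x)$. The features of unfrozen tasks are set to zero.
\item Estimate the error of each resulting predictor under $D|G$. Freeze one whose estimated error is at most $\epsilon/(2N)$.
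\end{enumerate}

\begin{theorem}[Learning with certificates]\label{thm:upper}
Let $\cM$ be SQ-learnable, let $\mu>0$, and let $\epsilon,\delta\in(0,1/2)$. For every $\cM$-hierarchy and every $D$, this SQ algorithm outputs, with probability at least $1-\delta$, predictors satisfying
\[
\Pr_{x\sim D}\bigl[h_t(x)\ne f_t(x)\text{ for some }t\bigr]\le\epsilon .
\]
Its running time, inverse tolerance and sample size are at most $(S/\epsilon)^{O(\mu^{-1}\log(2/\mu))}\cdot\poly(\log(1/\delta))$. It needs no knowledge of the graph, and the exponent does not depend on the depth or the fan-in.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. With Fact~\ref{fact:ltf}, it gives the ``if'' direction of Theorem~\ref{thm:main}.

\section{Labels without certificates and a hard hierarchy}\label{sec:lower}

We keep the same learning problem, and now suppose that one of the two values has no certificate.

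\begin{theorem}[Hardness without certificates]\label{thm:lower}
Fix such a channel and an integer $c\ge1$. For infinitely many $S$ there is a family of pairs $(f_\theta,D_\theta)$ with the following properties.
\begin{enumerate}
\item Each $f_\theta$ is a threshold hierarchy of size $S$ and depth $O_c(\log S)$, with integer edge weights of magnitude $O_c(1)$. The graph on the tasks, its weights and all thresholds are the same for every $\theta$.
\item Consider any randomized algorithm that makes at most $S^c$ queries of tolerance at least $S^{-c}$. Against a valid oracle, with probability $1-o(1)$ over its coins and a uniform $\theta$, its predictor for the top task has error at least $1/2-S^{-c}$ under $D_\theta$.
\end{enumerate}
The queries and the predictor may be arbitrary functions.
\end{theorem}

We may assume that no output certifies $1$. Otherwise, apply the construction to the channel $(\Gamma_1,\Gamma_0)$ and complement every task, which again gives a threshold hierarchy. Under this assumption the support of $\Gamma_1$ lies in that of $\Gamma_0$. We can therefore define
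\[
\xi(e)=\frac{\Gamma_1(e)}{\Gamma_0(e)}-1,\qquad \kappa=\E_{e\sim\Gamma_0}\,\xi(e)^2<\infty .
\]

\subsection{Hiding who starts a cascade}

A cascade involves $H$ \emph{roles}. Role $a$ fires at a time $T_a\in\Z_{\le0}$, or stays silent, in which case $T_a=\infty$. A bit $y_a$ says whether the input can trigger the role. A role with $y_a=0$ may fire only after $\rho$ others have fired. The first roles to fire must therefore all have $y_a=1$. Even so, a few firing times need not reveal anything about $y$.

\begin{lemma}[Hidden starters]\label{lem:schedule}
Let $q,k,s,\rho$ be positive integers with $\rho\ge s$, and let $\alpha=2^{-k}$. There are an integer $H$, a number $\lambda>0$, and a random pair $(y,T)\in\{0,1\}^H\times(\Z_{\le0}\cup\{\infty\})^H$ such that:
\begin{enumerate}
\item[(a)] the bits $y_a$ are $q$-wise independent, each with mean $\alpha$;
\item[(b)] at least $\rho$ times are finite, and if $T_a<\infty$ and $y_a=0$, then at least $\rho$ roles $a'$ have $T_{a'}<T_a$;
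\item[(c)] for every set $U$ of at most $s$ roles, $T_U$ is independent of the whole vector $y$;
\item[(d)] $\E\exp(-\lambda\min_aT_a)<\infty$.
\end{enumerate}
\end{lemma}

Property (c) is an instance of bounded indistinguishability in the sense of \cite{BIVW16}. The proof, in Appendix~\ref{app:schedule}, raises $s$ by one at a time. It takes many groups of roles and lets a random group start. The other groups fire later, with small parity biases that cancel what the starting group reveals.

\subsection{The network and its inputs}

Set
\[
q=14c,\qquad k=q+2,\qquad s=12q,\qquad r=2s,\qquad \rho=kr .
\]
Any larger constant $s$ would also work. Take $H$ and $\lambda$ from Lemma~\ref{lem:schedule}. All of these numbers depend only on $c$. Let $p$ be a sufficiently large prime, and put
\[
W=p^{rH},\qquad L=\lceil(q/\lambda)\ln W\rceil .
\]
Then $HL<p$, and we regard $[H]$ and $\{0,\dots,L\}$ as subsets of $\F_p$.

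\paragraph{Tasks.}
Consider the $W$ polynomials $v(Y)$ of degree less than $r$ with coefficients in $\F_p^H$. An \emph{ordinary task} is a pair $t=(a,v)$ with $a\in[H]$ and $v(a)_a\in\{1,\dots,L\}$. Its \emph{role} is $a$ and its \emph{level} is $v(a)_a$. A task $(a',v')$ is a parent of $(a,v)$ if it has a strictly lower level and
\[
v(a')=v'(a).
\]

Each ordinary task $t$ has its own input block $x_t\in\{0,1\}^{k\times W}$. A secret $\theta_t\in[W]^k$ selects one bit from each row of the block. Write $z_{t,1},\dots,z_{t,k}$ for the selected bits, and define
\begin{equation}\label{eq:gate}
f_t(x)=\one\Bigl[\,r\sum_{j=1}^kz_{t,j}+\sum_{t'\text{ parent of }t}f_{t'}(x)\ \ge\ kr\Bigr].
\end{equation}
The top task $f_\star$ is the OR of all ordinary tasks. The family is indexed by $\theta=(\theta_t)_t$. There are $N=HLW/p+1\le W$ tasks, the size satisfies $W\le S\le W^3$, and the depth is at most $L+1$. This gives part 1 of Theorem~\ref{thm:lower}.

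\paragraph{Inputs.}
Let $\cU$ be the uniform distribution on a block. Define $P_t$, $R_t$ and $Q_t$ by conditioning $\cU$ on the selected bits of $t$:
\[
P_t:\ \text{all are }1;\qquad R_t:\ \text{not all are }1;\qquad Q_t:\ \text{an odd number are }0.
\]
Note that $\alpha P_t+(1-\alpha)R_t=\cU$. The following \emph{ideal experiment} produces a bit $b$, a set $A$ of active tasks, and an input $x$.

\begin{enumerate}
\item Draw a fair bit $b$ and, independently, $(y,T)$ from Lemma~\ref{lem:schedule}. Put $\ell_a=L+T_a$ if $-L<T_a\le0$, and $\ell_a=0$ otherwise.
\item Independently for each $i\in[H]$, draw a uniform symmetric polynomial $F_i(X,Y)$ over $\F_p$, of degree less than $r$ in each variable, subject to $F_i(i,i)=\ell_i$. Write $F=(F_1,\dots,F_H)$.
\item If $b=0$, let $A=\emptyset$. If $b=1$, let $A=\{(a,F(a,\cdot)):\ell_a\ne0\}$.
\item Draw the blocks independently. Use $Q_t$ for $t\notin A$. For $t=(a,v)\in A$, use $P_t$ if $y_a=1$ and $R_t$ if $y_a=0$.
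\end{enumerate}

Only step 4 depends on $\theta$. Say that \emph{overflow} occurs if some $T_a\le-L$. By Lemma~\ref{lem:schedule}(d), its probability is $O(e^{-\lambda L})=O(W^{-q})$. We define $D_\theta$ as the law of $x$ in the same experiment, except that $b$ is reset to $0$ after step 1 if overflow occurs.

\begin{lemma}\label{lem:network}
In the experiment defining $D_\theta$, we have $f_t(x)=\one[t\in A]$ for every ordinary task $t$, and $f_\star(x)=b$. In the ideal experiment conditioned on $b=1$, every set $K$ of ordinary tasks satisfies:
\begin{enumerate}
\item[(i)] if $|K|\le s$, then $\Pr[K\subseteq A\mid y]$ does not depend on $y$;
\item[(ii)] if $|K|\ge s$, then $\Pr[K\subseteq A]\le W^{-s/4}$.
\end{enumerate}
\end{lemma}

\subsection{The labels look independent of the input}

Write $\E_{(\theta)}$ for expectation over $(x,o,b)$, where $x\sim D_\theta$, $o$ is the channel output and $b=f_\star(x)$. We compare it with a reference expectation $\E_{(0)}$ that involves no secret. In the reference, $(A,b)$ comes from the ideal experiment, $o$ is obtained by sending the indicator of $A$ and the bit $b$ through the channel, and $x$ is uniform and independent of everything else.

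\begin{lemma}\label{lem:query}
For every function $\phi(x,o,b)\in[-1,1]$, the average over uniform $\theta$ of $|\E_{(\theta)}\phi-\E_{(0)}\phi|$ is at most
\[
O_c\bigl((1+\kappa)^{H/2}\,W^{-q/2}\bigr).
\]
\end{lemma}

Lemmas~\ref{lem:network} and~\ref{lem:query} are proved in Appendix~\ref{app:network}. The theorem now follows by the standard reference-distribution argument \cite{BFJKMR94,FGRVX17}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The oracle answers $\E_{(0)}\phi$ whenever this is within the tolerance, and answers exactly otherwise. Fix the algorithm's coins and run it on the reference answers. This produces at most $S^c$ queries and a predictor $h$, none of which depends on $\theta$. Add the function $\one[h(x)=b]$, whose reference mean is $1/2$.

By Lemma~\ref{lem:query}, Markov's inequality and a union bound, the probability that any of these functions has a true mean more than $S^{-c}$ from its reference mean is at most
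\begin{equation}\label{eq:final}
(S^c+1)\,S^c\cdot O_c\bigl((1+\kappa)^{H/2}W^{-7c}\bigr)=O_c\bigl((1+\kappa)^{H/2}W^{-c}\bigr)=o(1).
\end{equation}
For every other $\theta$, the real run coincides with the reference run. It outputs $h$, whose error is at least $1/2-S^{-c}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Since $c$ is arbitrary, the hardness persists under any depth bound that is $\omega(\log S)$.

\section{Sparse labels, positive labels and chains of thought}\label{sec:cor}

The construction also covers other forms of supervision. Proofs for this section are in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:sparse}
Threshold hierarchies have no efficient SQ learner in any of the following settings:
\begin{enumerate}
\item[(a)] each label is flipped independently with a probability $\eta\le1/2$ that may vanish as $S^{-o(1)}$;
\item[(b)] each label is revealed independently with probability $S^{-\gamma}$, for a fixed $\gamma>0$;
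\item[(c)] each example carries the exact label of one uniformly random task;
\item[(d)] each example names one uniformly random task among those that are positive on it.
\end{enumerate}
\end{corollary}

Part (b) shows that the constant fraction of labels in Theorem~\ref{thm:upper} cannot be made polynomially small. Part (c) is the supervision used in \cite{DFJPW21}. Part (d) also holds in Daniely's model, where only the first level reads the input. It answers his question negatively for SQ algorithms when the positive label is chosen uniformly.

An \emph{autoregressive threshold neuron} \cite{Joshi25} extends a prompt of a given length one bit at a time, always applying the same linear threshold function to the most recent bits. The generated bits form its chain of thought, and the last one is its answer.

\begin{corollary}\label{cor:cot}
Suppose that the prompt is observed exactly and each generated bit is observed through $\Gamma$. The answer of an autoregressive threshold neuron is efficiently SQ-learnable if and only if $\Gamma$ has certificates for both values.
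\end{corollary}

\section{Discussion and Future Work}

For deep threshold hierarchies, an annotator who answers rarely but is always right can be more useful than one who always answers and is rarely wrong. Theorem~\ref{thm:main} locates this boundary exactly among fixed finite channels.

The lower bound has three limitations. It applies to SQ algorithms, and we do not know whether a standard cryptographic assumption extends it to all efficient algorithms. It uses a designed input distribution, so natural distributions may be easier. Finally, $H$ grows very quickly with $c$, so the bound exceeds every polynomial but is far from exponential. It also remains open whether the exponent in Theorem~\ref{thm:upper} must grow as $\mu\to0$ for threshold modules.

\appendix

\section{The modular learner}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the module learner in dimension $S$ with target error $\epsilon/(4N)$. Let $\tau\le\epsilon/(4N)$ be an inverse-polynomial lower bound on its tolerance. Abandon any run that exceeds the learner's time bound or requests a smaller tolerance. Take $v$ from Fact~\ref{fact:ms} with $\eta=\tau/16$.

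We show by induction that $D(G)\ge1-|\Phi|\epsilon/N$. This holds when $\Phi$ is empty, and it implies $D(G)\ge1/2$.

\emph{Queries are answered accurately.} Fix $x$, and let $w(x)$ be the number of frozen predictors that are wrong on $x$. Then $Z\sim\mathrm{Bin}(w(x),\mu)$. Since $t\notin\Phi$, the count $Z$ is independent of $o_t$ given $x$. For $|\psi|\le1$, the conditional mean of \eqref{eq:est} is therefore $\psi(x,f_t(x))\,\E[v(Z)\mid x]$, which is within $\eta$ of $\one_G(x)\psi(x,f_t(x))$.

One rescaled query of tolerance $\eta\mu/\|v\|_\infty$ thus gives $\E[\one_G\psi]$ to within $2\eta$. Taking $\psi=1$ gives $D(G)$ to within $2\eta$. The ratio of the two estimates differs from $\E[\psi\mid G]$ by at most $4\eta/(1/2-2\eta)\le\tau$. The errors in step 2 are estimated in the same way.

\emph{Some task is frozen.} The graph is acyclic, so some $t\notin\Phi$ has all its parents in $\Phi$. On $G$ their predictors are correct. Hence $f_t(x)$ is exactly $g_t$ applied to the features used in step 1. The run for $t$ returns a predictor with error at most $\epsilon/(4N)$ under $D|G$, and its estimated error is at most $\epsilon/(2N)$. If the module learner is randomized, we repeat each run $O(\log(N/\delta))$ times.

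\emph{The invariant is preserved.} Whichever predictor is frozen has error at most $\epsilon/(2N)+\tau\le\epsilon/N$ under $D|G$. So $D(G)$ falls by at most $\epsilon/N$.

After $N$ rounds, $D(G)\ge1-\epsilon$. Each predictor is a polynomial-size circuit applied to the input and earlier predictors, so together they form a polynomial-size circuit. There are polynomially many queries, each of inverse tolerance $(S/\epsilon)^{O(\mu^{-1}\log(2/\mu))}$. Answering each from fresh examples gives the stated bounds.
\end{proof}

\section{Hidden starters}\label{app:schedule}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
\emph{The bits.} Let $m\ge q$ be a power of two with $\alpha m/2\ge\rho$ and $m^qe^{-\alpha m/8}<1$. Independently for each $a\in\F_m$, choose a uniform subset $C_a\subseteq\F_m$ of size $\alpha m$. For a fixed polynomial $g$ over $\F_m$ of degree less than $q$, the number of $a$ with $g(a)\in C_a$ is $\mathrm{Bin}(m,\alpha)$. By a Chernoff bound and a union bound, we can fix the sets so that this number is at least $\rho$ for all $m^q$ polynomials.

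For a uniform $g$, the $m$ bits $\one[g(a)\in C_a]$ are $q$-wise independent with mean $\alpha$. Let $Y\subseteq\{0,1\}^m$ be the support of this vector. Each member of $Y$ has at least $\rho$ ones.

\emph{The induction claim.} For $j=0,\dots,s$, we construct an integer $M_j$ and, for each $y\in Y^{M_j}$, a law $\Lambda_y$ for the times of $mM_j$ roles. Each law satisfies (b) and (d). Moreover, for $|U|\le j$, the law of $T_U$ under $\Lambda_y$ is the same for all $y$. The lemma follows from the case $j=s$: let $y$ consist of $M_s$ independent copies of the vector above, and draw $T\sim\Lambda_y$.

For $j=0$, take $M_0=1$. Set $T_a=0$ if $y_a=1$, and $T_a=\infty$ otherwise.

Now assume the claim for some $j<s$, and write $\mathcal{Y}=Y^{M_j}$. A \emph{pattern} $\sigma=(U,u)$ is a set $U$ of $j+1$ roles together with finite times $u\in\Z_{\le0}^U$. We say that $T$ \emph{matches} $\sigma$ if $T_U=u$. Put $d(\sigma)=1-\min_au_a\ge1$. Subtracting an integer from a pattern, or from $T$, means subtracting it from every finite time.

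\emph{A dominating law on patterns.} Let
\[
w(\sigma)=\sum_{y\in\mathcal{Y}}\Lambda_y(T\text{ matches }\sigma),\qquad C=\sum_\sigma w(\sigma).
\]
Then $C\le|\mathcal{Y}|\binom{mM_j}{j+1}$. Also $C>0$, because at least $\rho\ge j+1$ times are finite. Let $\pi=w/C$. Draw $\sigma_1,\sigma_2,\dots$ independently from $\pi$, and define
\[
\sigma^{(1)}=\sigma_1,\qquad \sigma^{(i+1)}=\sigma_{i+1}-d(\sigma^{(i)}),\qquad \bar\pi=\sum_{i\ge1}2^{-i}\,\mathrm{law}(\sigma^{(i)}).
\]
If $\sigma\sim\bar\pi$ and $\sigma'\sim\pi$ are independent, then $\sigma'-d(\sigma)$ has law $\sum_{i\ge1}2^{-i}\,\mathrm{law}(\sigma^{(i+1)})\le2\bar\pi$.

For $y\in\mathcal{Y}$ and a pattern $\omega$, let $e_y(\omega)$ be the probability that $T-d(\sigma)$ matches $\omega$, where $T\sim\Lambda_y$ and $\sigma\sim\bar\pi$ are independent. Since $\Lambda_y(T\text{ matches }\sigma')\le C\pi(\sigma')$ for every $\sigma'$, we obtain
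\begin{equation}\label{eq:dom}
e_y(\omega)\le2C\,\bar\pi(\omega).
\end{equation}

\emph{The new times.} Choose an integer $M\ge1+2^{j+2}C$ and put $M_{j+1}=MM_j$. Split the roles into $M$ groups, and write $y=(y^1,\dots,y^M)\in\mathcal{Y}^M$. Draw one pattern $\sigma=(U,u)\sim\bar\pi$ and, independently, a uniform \emph{leader} among the groups. Given these two choices, the groups act independently.
\begin{itemize}
\item If group $i$ is the leader, it draws $T\sim\Lambda_{y^i}$ and uses the times $T-d(\sigma)$.
\item Otherwise, group $i$ chooses a subset $B\subseteq U$ with probability
\[
2^{-j-1}\bigl(1-(-1)^{|U\setminus B|}\beta_i(\sigma)\bigr),\qquad\text{where}\quad \beta_i(\sigma)=\frac{2^{j+1}\,e_{y^i}(\sigma)}{(M-1)\,\bar\pi(\sigma)}.
\]
Each of its roles $a\in B$ fires at time $u_a$, and its other roles are silent.
\end{itemize}
By \eqref{eq:dom}, $\beta_i(\sigma)\in[0,1]$, so these are probabilities. Any $j$ of the $j+1$ membership bits of $B$ are independent and uniform, whatever the value of $\beta_i(\sigma)$.

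\emph{Property (b).} It holds within the leader by induction. The leader also has at least $\rho$ finite times, all at most $-d(\sigma)<\min_au_a$. These precede every finite time in the other groups.

\emph{Marginals on $j+1$ roles.} Let $V$ be a set of at most $j+1$ roles. Suppose first that $V$ has at most $j$ roles in each group. Given $\sigma$ and the leader, the groups are independent, and the marginal of each group on $V$ does not depend on $y$. So the law of the times on $V$ does not depend on $y$.

Otherwise $V$ consists of $j+1$ roles in one group $i$. By inclusion--exclusion, the law on $V$ is determined by the laws on proper subsets of $V$ and the probabilities of outcomes with all times finite. It therefore suffices to compute the probability that group $i$ matches a pattern $\omega$. A group other than the leader matches $\omega$ exactly when $\sigma=\omega$ and $B=U$. The probability is thus
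\[
\frac1M\,e_{y^i}(\omega)+\frac{M-1}{M}\,\bar\pi(\omega)\,2^{-j-1}\bigl(1-\beta_i(\omega)\bigr)=\frac{M-1}{M}\,2^{-j-1}\,\bar\pi(\omega).
\]
This does not depend on $y$. If $\bar\pi(\omega)=0$, the probability is zero by \eqref{eq:dom}.

\emph{Property (d).} By the induction hypothesis and the definition of $\pi$, the variable $d(\sigma_1)$ has a finite exponential moment. Decrease $\lambda$ until $\E e^{\lambda d(\sigma_1)}<2$. Since $d(\sigma^{(i)})=d(\sigma_1)+\dots+d(\sigma_i)$,
\[
\E_{\sigma\sim\bar\pi}\,e^{\lambda d(\sigma)}=\sum_{i\ge1}\bigl(\tfrac12\E e^{\lambda d(\sigma_1)}\bigr)^i<\infty .
\]
The earliest new time is $\min_aT_a-d(\sigma)$, where the leader's draw $T$ is independent of $\sigma$. So (d) holds.
\end{proof}

\section{The hard hierarchy}\label{app:network}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
\emph{The network computes $A$.} Use induction on the level of $t=(a,v)$. The parents of $t$ that fire are then exactly its parents in $A$, and these have distinct roles.

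Suppose $t\notin A$ and at least $r$ parents fire. Then $b=1$, and $v(a')=F(a',a)=F(a,a')$ at $r$ distinct points $a'$. Hence $v=F(a,\cdot)$ and $\ell_a=v(a)_a\ne0$. This puts $t$ in $A$, a contradiction. So at most $r-1$ parents fire. Under $Q_t$ some selected bit is zero. The sum in \eqref{eq:gate} is therefore at most $r(k-1)+r-1<kr$, and $f_t(x)=0$.

Suppose $t\in A$, so that there is no overflow. If $y_a=1$, the selected bits contribute $kr$. If $y_a=0$, Lemma~\ref{lem:schedule}(b) gives $\rho=kr$ active tasks of lower level. All of them are parents of $t$, because $F$ is symmetric. In both cases $f_t(x)=1$. Finally, $A$ is nonempty exactly when $b=1$, so $f_\star(x)=b$.

\emph{Part (i).} If two tasks in $K$ share a role, the probability is zero. Otherwise let $U$ be the set of their roles. The event $K\subseteq A$ says precisely that the rows $F(a,\cdot)$, $a\in U$, take prescribed values.

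For $i\notin U$, consider the polynomial $\prod_{a\in U}(X-a)(Y-a)$. It is symmetric, has degree less than $r$ in each variable, vanishes on these rows, and is nonzero at $(i,i)$. Adding a multiple of it changes $F_i(i,i)$ to any other value, bijectively and without changing the rows. So the law of these rows of $F_i$ does not depend on $\ell_i$. For $i\in U$, the law of $F_i$ depends only on $T_i$. Hence $\Pr[K\subseteq A\mid y,T]$ is a function of $T_U$, and Lemma~\ref{lem:schedule}(c) gives the claim.

\emph{Part (ii).} We may assume that $|K|=s$ and that its roles form a set $U$ of size $s$. Choose $U'\subseteq\F_p\setminus U$ of size $s$. By interpolation, a uniform symmetric polynomial of degree less than $r=2s$ in each variable gives a uniform symmetric matrix of values on $U\cup U'$. Its $s^2$ values on $U\times U'$ are therefore independent and uniform.

The event $K\subseteq A$ prescribes all these values for each $F_i$. Conditioning on $F_i(i,i)=\ell_i$ increases any probability by a factor of at most $p$. The $F_i$ are independent given $T$, so
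\[
\Pr[K\subseteq A]\le p^{-H(s^2-1)}=W^{-(s^2-1)/(2s)}\le W^{-s/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
We use one consequence of Parseval's identity. If $|\psi|\le1$ on a Boolean cube and $\chi$ is uniform among $m$ distinct characters, then
\begin{equation}\label{eq:parseval}
\E_\chi\bigl|\E_x[\psi(x)\chi(x)]\bigr|\le m^{-1/2}.
\end{equation}

\emph{Step 1: remove the reset.} By Lemma~\ref{lem:network}, the true labels are the indicator of $A$ and the bit $b$. Passing to the ideal experiment, with $o$ generated from $(A,b)$, changes the mean of $\phi$ by $O(W^{-q})$. The law of $(b,y,A,o)$ does not involve $\theta$, and given these variables the input blocks are independent. The symbol for the top task depends only on $b$ and fresh noise. We average $\phi$ over it, and let $o$ range over the ordinary tasks from now on.

\emph{Step 2: make inactive blocks uniform.} The density of $Q_t$ with respect to $\cU$ is $1-\chi_{\theta_t}$, where $\chi_{\theta_t}=\prod_{j}(2z_{t,j}-1)$. Replace $Q_t$ by $\cU$ for one task $t$ at a time. Each replacement changes the mean of $\phi$ by $\E_{x_t\sim\cU}[\psi(x_t)\chi_{\theta_t}(x_t)]$. Here $\psi(x_t)$ is the mean of $\one[t\notin A]\phi$ when block $t$ is overwritten by $x_t$.

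For fixed values of the other secrets, $\psi$ is bounded by $1$ and does not depend on $\theta_t$. By \eqref{eq:parseval}, the total change has average magnitude at most $NW^{-k/2}\le W^{-q/2}$.

After these replacements, the experiment agrees with the reference when $b=0$. We condition on $b=1$ for the rest of the proof.

\emph{Step 3: expand over active blocks.} Let $\Delta_t=P_t-R_t$, and write $y_t=y_a$ for $t=(a,v)$. Block $t$ now has the conditional law
\[
\cU+\one[t\in A]\,(y_t-\alpha)\,\Delta_t .
\]
Expand the product of these laws. The term with $\cU$ in every block gives the reference. The difference from the reference is $\sum_{J\ne\emptyset}\sum_o\nu_J(o)\,\phi_J(o)$, where
\[
\nu_J(o)=\E\Bigl[\one[J\subseteq A]\,\Pr[o\mid A]\prod_{t\in J}(y_t-\alpha)\Bigr],
\]
and $\phi_J(o)$ is the integral of $\phi(\cdot,o,1)$ against $\Delta_t$ on the blocks in $J$ and $\cU$ on the other blocks. The signed measure $\nu_J$ does not depend on $\theta$.

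The density of $\Delta_t$ with respect to $\cU$ is
\[
\frac1{1-\alpha}\sum_{\emptyset\ne B\subseteq[k]}\ \prod_{j\in B}(2z_{t,j}-1),
\]
whose coefficients sum to $2^k$. So $\phi_J(o)$ is a combination of Fourier coefficients of $\phi(\cdot,o,1)$, with total weight $2^{k|J|}$. As $\theta$ varies, the character in each term is uniform over at least $W^{|J|}$ distinct characters. By \eqref{eq:parseval}, the difference from the reference has average magnitude at most
\begin{equation}\label{eq:sum}
\sum_{J\ne\emptyset}\|\nu_J\|_1\,\bigl(2^k/\sqrt W\bigr)^{|J|}.
\end{equation}
For large $p$ we have $2^k\le\sqrt W$. Also $\sum_J\|\nu_J\|_1\le\sum_J\Pr[J\subseteq A]\le2^H$, because $|A|\le H$. The sets with $|J|>q$ therefore contribute at most $2^{H+kq}W^{-q/2}$.

\emph{Step 4: use the noise.} Let $1\le|J|\le q$. Given $A$, the density of $o$ with respect to the product of copies of $\Gamma_0$ is
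\[
\prod_{t\in A}(1+\xi(o_t))=\sum_{I\subseteq A}\xi_I(o),\qquad\text{where}\quad \xi_I(o)=\prod_{t\in I}\xi(o_t).
\]
This is the only place where we use the absence of a certificate. The density of $\nu_J$ is thus $\sum_Ic_{I,J}\,\xi_I$, with
\[
c_{I,J}=\E\Bigl[\one[I\cup J\subseteq A]\prod_{t\in J}(y_t-\alpha)\Bigr].
\]

We claim that $c_{I,J}=0$ when $|I\cup J|\le s$. If two tasks in $J$ share a role, the event is empty. Otherwise Lemma~\ref{lem:network}(i) makes the event independent of $y$, and the product has mean zero by Lemma~\ref{lem:schedule}(a).

When $|I\cup J|>s$, Lemma~\ref{lem:network}(ii) gives $c_{I,J}^2\le W^{-s/4}\Pr[I\subseteq A]$. Since $\xi$ has mean zero under $\Gamma_0$, the functions $\xi_I$ are orthogonal, with squared norms $\kappa^{|I|}$. By Cauchy--Schwarz,
\[
\|\nu_J\|_1^2\le\sum_I\kappa^{|I|}c_{I,J}^2\le W^{-s/4}\,\E(1+\kappa)^{|A|}\le(1+\kappa)^HW^{-3q}.
\]
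There are at most $W^q$ sets $J$ with $1\le|J|\le q$. They contribute at most $(1+\kappa)^{H/2}W^{-q/2}$ to \eqref{eq:sum}. Adding the bounds from the four steps proves the lemma.
\end{proof}

\section{Other forms of supervision}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
(a) Here $\kappa=(1-2\eta)^2/(\eta(1-\eta))\le1/\eta=S^{o(1)}$. Since $H$ is constant, the bound \eqref{eq:final} is still $o(1)$.

(b) Let $\mu=S^{-\gamma}$, and run the construction with an integer $s\ge\max(12q,\,q+q/\gamma)$. Only Step 4 changes. Expanding the conditional law of $o$ gives
\[
\nu_J=\sum_Ic_{I,J}\,\bigotimes_{t\in I}(\Gamma_1-\Gamma_0)\otimes\bigotimes_{t\notin I}\Gamma_0,
\]
and $\|\Gamma_1-\Gamma_0\|_1=2\mu$. For $1\le|J|\le q$, every nonzero term has $|I|>s-q$. Also $\sum_{I,J}|c_{I,J}|\le\E\,4^{|A|}\le4^H$. These sets $J$ therefore contribute at most $4^H(2\mu)^{s-q}=O(W^{-q})$ to \eqref{eq:sum}.

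(c) Apply (b) with $\gamma=1/10$, and choose a uniform label among those revealed. By symmetry it is the label of a uniform task. Since $N\ge\sqrt W\ge S^{1/6}$, the probability that no label is revealed is at most $e^{-N\mu}$, which is superpolynomially small. This error is absorbed into the tolerance, so a learner for (c) would give one for the hard family of (b).

(d) Use the channel that reports each positive label with probability $1/2$ and never reports a negative one. No output certifies $0$, so Theorem~\ref{thm:lower} applies with the complemented network. On every example at least $N-H-1$ of its tasks are positive. Some task is reported except with probability at most $2^{-(N-H-1)}$, and a uniform reported task is a uniform positive task. We conclude as in (c).

To make only the first level read the input, add $n$ tasks that copy the input bits. Their channel outputs can be simulated from $x$, so the lower bound is unaffected.
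\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cot}]
The generated bits form a threshold hierarchy over the prompt, so Theorem~\ref{thm:upper} gives the ``if'' direction.

For the converse we use the following result of Magen, Joshi and Vardi \cite[Theorem 2 and Property 1]{MJV26}. For all $n$ and $N$ there are a prompt encoding of length $O(nN+N^2)$ and steps $t_1<\dots<t_N=O(N^2)$, both polynomial-time computable and depending only on $n$ and $N$. Every threshold circuit with $n$ inputs and $N$ gates is simulated on the encoded prompt by one autoregressive threshold neuron of dimension $O(nN+N^2)$. The neuron outputs the value of gate $i$ at step $t_i$ and zero at all other steps. Its answer, at step $t_N$, is the value of the top gate.

Apply this to the family of Theorem~\ref{thm:lower}. From $(x,o)$ we can produce the prompt and the degraded chain of thought without knowing $\theta$: place $o_i$ at step $t_i$, and fill the other steps with independent draws from $\Gamma_0$. Every query about the chain of thought is therefore a query about $(x,o)$, and the size grows only polynomially. An efficient SQ learner for the answer would contradict Theorem~\ref{thm:lower}.
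\end{proof}

\end{document}
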